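# The size of exact ℓ₁ relaxations in the identification of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dominant submodel of a switched linear system can be identified from noise-free data by minimizing the number of nonzero fitting errors. Bako showed that the minimizer is unique when at most $(N-\nu)/2$ of the $N$ samples come from other submodels, where $\nu$ is the genericity index of the regressors. The guarantees for the ℓ₁ relaxation are much more restrictive. We study relaxations in which the errors are multiplied by an arbitrary rectangular matrix, chosen from the regressors alone. We prove that some such relaxation is exact on the whole uniqueness range. We then determine how many rows are needed, in the worst case over regressors in general position in $\mathbb R^n$, to tolerate $k\le (N-n)/2$ foreign samples. If $N/n\to\infty$ and $kn/(N\ln N)\to\infty$, this number is $(1-k/N)^{-(1+o(1))n}$, which has the same exponent as the number of trials of random sample consensus. The lower bound uses no complexity assumption and only three submodels. We also obtain superpolynomial lower bounds for single-input switched FIR systems.

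*Key words:* switched linear systems; system identification; sparse optimization; convex relaxation; lower bounds.

## 1 Introduction

This paper concerns the limits of ℓ₁ minimization as a means of identifying a noise-free switched linear model

$$y(t)=\theta_{\lambda_t}^\top x(t),\qquad t=1,\dots,N. \tag{1}$$

The regressors $x(t)\in\mathbb R^n$ and the outputs $y(t)\in\mathbb R$ are observed. The modes $\lambda_t\in\{1,\dots,s\}$ and the parameter vectors (PVs) $\theta_1,\dots,\theta_s$ are unknown. The regressors are unstructured except in Section 4, where they consist of past values of a scalar input.

### 1.1 The exact relaxation problem

Let $X=[x(1)\cdots x(N)]$, let $\mathbf y$ be the vector of outputs, and put $\phi(\theta)=\mathbf y-X^\top\theta$. Bako [1] proposed to extract the PVs one at a time by minimizing $\|\phi(\theta)\|_0$. By [1, Theorem 8], a vector $\theta$ is the unique minimizer if

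$$\|\phi(\theta)\|_0\le \frac{N-\nu_n(X)}{2}, \tag{2}$$

where $\nu_n(X)$ is the genericity index recalled in Section 2. For computation, the ℓ₀ problem is replaced by

$$\min_\theta\ \|W\phi(\theta)\|_1 \tag{3}$$

with a diagonal matrix $W$ computed from $X$. This relaxation is exact under a coherence condition stronger than (2) [1, Theorem 11].

Problem (3) remains a linear program when $W$ is any $R\times N$ matrix. We ask whether some $W$, chosen from $X$ alone, is exact whenever (2) holds, and how large $R$ must be.

### 1.2 Prior work

Sharper recovery conditions for ℓ₁ estimation are given in [2], and diagonal weights are designed for robustness in [9]. Diagonal weights cannot reach (2) in general. For $n\ge2$ they never tolerate $N/3$ arbitrary errors, by the neighborliness bound of McMullen and Shephard [20] and the correspondence in [6]. For independent Gaussian regressors and large $N/n$, the choice $W=I$ has a sharp threshold at the error fraction $0.239\ldots$ [7,13]. Optimality of the ℓ₁ norm, for criteria that do not involve a particular measurement matrix, is studied in [23]. Continuous piecewise affine maps can be represented by parametric linear programs [11], but that representation need not have the form (3).

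The closest lower bounds are those of Kelner, Koehler, Meka and Rohatgi [14,15] for basis pursuit with a possibly rectangular preconditioner. Their preconditioner may depend on the distribution of the measurements but not on the sampled matrix, and they bound the number of measurements. Here $W$ may depend on the matrix itself. Exactness is then always attainable, and the quantity to bound is the size of $W$. We borrow two ideas from these papers: a slightly perturbed sparse random matrix as a hard instance, and a separate treatment of sparse and dense rows.

Switching regression is NP-hard [17], and robust subspace recovery is hard under the small set expansion hypothesis [10]. These results give no unconditional bound on the size of (3).

### 1.3 Contributions of this paper

Let $k$ be the number of samples that may come from submodels other than the dominant one.

- For every $X$ of rank $n$, some relaxation (3) is exact on the whole range (2), and none is exact for a larger $k$ (Theorem 4 and Lemma 3).
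- For $X$ in general position and $k\le(N-n)/2$, the worst-case number of rows is $(1-k/N)^{-(1+o(1))n}$, provided $N/n\to\infty$ and $kn/(N\ln N)\to\infty$. When $N/n\to\infty$, polynomially many rows suffice for all such $X$ if and only if $k=O(N\ln N/n)$ (Corollary 11).
- For single-input FIR systems with $N$ polynomial in $n$, an explicit multisine input forces superpolynomial size at every fixed fraction $k/N>0$ (Theorem 12). For Gaussian white input, if also $N/n^2\to\infty$, then with high probability no relaxation of polynomial size improves the threshold $0.239\ldots$ of $W=I$ (Theorem 13).

The quantity $(1-k/N)^{-n}$ is the classical estimate of the number of trials of random sample consensus (RANSAC) [8].

All results concern noise-free data and exactness for every admissible error vector. The upper bound is an existence result and does not control the magnitude of the entries of $W$. The lower bounds do not cover weights updated from the fitting errors, as in [5,18] and [1, Algorithm 1].

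### 1.4 Outline of this paper

Section 2 defines exactness. Section 3 constructs the relaxation and proves the matching lower bound. Section 4 treats single-input systems, and Section 5 concludes.

## 2 Mathematical preliminaries

Throughout, $X$ has rank $n$ and $k\ge1$ is an integer. For a set $S$ of time indices, $z_S\in\mathbb R^N$ equals $z$ on $S$ and zero elsewhere. The subvector and the column submatrix indexed by $T$ are $z[T]$ and $X_T$. A norm without subscript is the Euclidean norm or the associated operator norm.

**Definition 1** ([1]) *The genericity index $\nu=\nu_n(X)$ is the least integer such that any $\nu$ columns of $X$ span $\mathbb R^n$. If $\nu=n$, then $X$ is in general position.*

**Definition 2** *A matrix $W\in\mathbb R^{R\times N}$ is $k$-exact for $X$ if*

$$\|We\|_1<\|W(e-X^\top v)\|_1 \tag{4}$$

*for all $v\neq0$ and all $e$ with $\|e\|_0\le k$. The least possible $R$ is denoted by $R_k(X)$, and is $+\infty$ if no such $W$ exists.*

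*We define $R^{(3)}_k(X)$ in the same way, but require (4) only for the vectors $e=(X^\top v_1)_{S_1}+(X^\top v_2)_{S_2}$, where $S_1,S_2$ are disjoint and $|S_1|+|S_2|\le k$.*

Thus $W$ is $k$-exact when, for every $\mathbf y$, any $\theta$ with $\|\phi(\theta)\|_0\le k$ is the unique solution of (3). The second notion asks only for the recovery of the dominant PV in models (1) with at most three submodels. Clearly $1\le R_k^{(3)}(X)\le R_k(X)$.

The first lemma is the usual converse to a uniqueness condition.

**Lemma 3** *If $k>(N-\nu)/2$, then $R_k(X)=+\infty$.*

**PROOF.** By minimality of $\nu$, some $v\ne0$ is orthogonal to $\nu-1$ columns. Then $\|X^\top v\|_0\le N-\nu+1\le2k$, so $X^\top v=e-e'$ with $\|e\|_0,\|e'\|_0\le k$. Applying (4) to $(e,v)$ and to $(e',-v)$ gives $\|We\|_1<\|We'\|_1<\|We\|_1$. ∎

## 3 Exact relaxations and their size

### 3.1 A relaxation that reaches the ℓ₀ bound

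**Theorem 4** *Let $k\le(N-\nu)/2$. Then $R_k(X)<+\infty$. Moreover, for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $N\ge C_\eta\nu$,*

$$R_k(X)\le1600\,N^6\,(1-k/N)^{-(1+\eta)\nu}. \tag{5}$$

We first describe the construction. Fix an integer $m$ with $\nu\le m\le\min(2\nu-1,N-k)$. A *block* is a set $T$ of $m$ time indices. Its least squares estimate and residual are the linear maps

$$Q_Tz=(X_TX_T^\top)^{-1}X_T\,z[T],\qquad P_Tz=z[T]-X_T^\top Q_Tz .$$

They satisfy $Q_TX^\top=I$ and $P_TX^\top=0$.

Take blocks $T_1,\dots,T_K$, with repetitions allowed, vectors $h_1,\dots,h_K\in\mathbb R^m$ and a number $M>0$. The $2nK$ rows of $W$ are the linear forms

$$z\mapsto\tfrac12\big(M\,h_l^\top P_{T_l}z\pm(Q_{T_l}z)_i\big),\qquad l\le K,\quad i\le n .$$

Since $|a+b|+|a-b|=2\max(|a|,|b|)$, we have

$$\|W(e-X^\top v)\|_1=\sum_{l=1}^K\sum_{i=1}^n\max\Big(M|h_l^\top P_{T_l}e|,\ |(Q_{T_l}e-v)_i|\Big). \tag{6}$$

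For $M=0$, minimizing (6) gives a coordinatewise median of block estimates, a familiar device in robust estimation (see [21]). The term containing $M$ makes the cost of a block flat near its estimate when the data in that block are inconsistent. The difficulty lies with blocks that are almost consistent with a wrong PV.

To describe these blocks, fix a set $S$ with $|S|=k$. Call a sequence $(e_r)$ of vectors supported in $S$ *regular* if, for every block $T$:

- each of the equalities $P_Te_r=0$ and $Q_Te_r=0$ holds either for all $r$ or for none;
- if $Q_Te_r\ne0$, the ratio $\|P_Te_r\|/\|Q_Te_r\|$ converges in $[0,+\infty]$.

Every sequence supported in $S$ has a regular subsequence. A block is *misleading* if $Q_Te_r\ne0$ and the ratio tends to $0$. It is *clean* if $T\cap S=\emptyset$. No block is both. The proportion of clean blocks is

$$p=\binom{N-k}{m}\Big/\binom Nm .$$

The proof of Theorem 4 rests on three lemmas.

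**Lemma 5** *Write $m=\nu+j$, and let $q$ be the proportion of misleading blocks for a regular sequence.*

*(a) If $m=\min(2\nu-1,N-k)$, then $q\le(1-m/N)p$.*

*(b) If $j\ge1$, then $q\le(1-m/N)p+\big(\frac{\nu^2}{j(N-\nu)}\big)^j$.*

**PROOF.** Declare two misleading blocks $T,T'$ equivalent if $\|Q_Te_r-Q_{T'}e_r\|=o(\|Q_Te_r\|)$. This is an equivalence relation. For each class choose a member $T$, put $b_r=Q_Te_r$, and define

$$F=\{t:\ e_r(t)-x(t)^\top b_r=o(\|b_r\|)\}.$$

Every block of the class is contained in $F$. These sets have two further properties.

First, $|F\setminus S|\le\nu-1$. Otherwise $x(t)^\top b_r=o(\|b_r\|)$ would hold on a spanning set of regressors, which is impossible.

Second, the sets $F,F'$ of distinct classes share at most $\nu-1$ indices. Otherwise the same reasoning gives $\|b_r-b'_r\|=o(\|b_r\|+\|b'_r\|)$, and the classes coincide.

Put $a_F=|F\cap S|$. The two properties give

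$$|F|\le a_F+\nu-1,\qquad\sum_F\binom{a_F}{\nu}\le\binom k\nu,\qquad\sum_F\binom{|F|}{\nu}\le\binom N\nu. \tag{7}$$

Note that $k+\nu-1\le N-k-1$. If $m=N-k$, no $F$ can therefore contain a block, and $q=0$.

In general, call $F$ *large* if $a=a_F$ satisfies $a\ge\nu$ and $j(a+1)\ge\nu(\nu-1)$. On this range of $a$, the function $g(a)=\binom{a+\nu-1}{m}/\binom a\nu$ is nondecreasing. Indeed, whenever $g(a)>0$,

$$\frac{g(a+1)}{g(a)}=\frac{1-\nu/(a+1)}{1-m/(a+\nu)}\ge1 .$$

If there is a large set, then (7) yields

$$\sum_{F\text{ large}}\binom{|F|}{m}\le g(k)\binom k\nu=\binom{k+\nu-1}{m}\le\binom{N-k-1}{m}\le\Big(1-\frac mN\Big)\binom{N-k}{m}.$$

If $m=2\nu-1$, every $F$ is large, because $|F|\ge m$ forces $a_F\ge\nu$. This proves (a).

If $1\le j\le\nu-1$, a set that is not large has $|F|-\nu\le a_F\le\nu^2/j$. For such a set,

$$\frac{\binom{|F|}{m}}{\binom Nm}=\frac{\binom{|F|}{\nu}}{\binom N\nu}\cdot\frac{\binom{|F|-\nu}{j}}{\binom{N-\nu}{j}}\le\frac{\binom{|F|}{\nu}}{\binom N\nu}\Big(\frac{\nu^2}{j(N-\nu)}\Big)^j .$$

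Summing and using the last inequality in (7) proves (b). ∎

**Lemma 6** *Suppose that $q\le(1-1/N)p$ for every $S$ and every regular sequence. Then there is a list of $K=\lceil40N^5/p\rceil$ blocks in which, for every $S$ and every regular sequence, the clean entries outnumber the misleading entries by at least $N$.*

**PROOF.** We first count the possible families of misleading blocks. Given a regular sequence, take $\sigma>0$ small and then $e=e_r$ with $r$ large. The misleading blocks are exactly those satisfying

$$\|P_Te\|^2-\sigma\|Q_Te\|^2<0 .$$

The left side is the scalar product of $(P_T^\top P_T,Q_T^\top Q_T)$ with $(ee^\top,-\sigma ee^\top)$, in a space of dimension $d=N(N+1)$. Homogeneous halfspaces in that space have VC dimension $d$. By the Sauer–Shelah lemma, there are at most $(\binom Nm+1)^d\le2^{Nd}$ families. Including the choice of $S$, there are fewer than $\exp(2N^3)$ cases.

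Fix one case and draw $K$ blocks independently and uniformly. Score $1$ for a clean block, $-1$ for a misleading block and $0$ otherwise. Each score has mean at least $p/N$ and second moment at most $2p$. By Bernstein's inequality, the probability that the total is at most $Kp/(2N)$ does not exceed

$$\exp\big(-Kp/(20N^2)\big)\le\exp(-2N^3).$$

Some list therefore has total score greater than $Kp/(2N)\ge N$ in all cases. ∎

The next lemma shows that a single scalar consistency test per block is enough.

**Lemma 7** *For any list of blocks, almost every $(h_1,\dots,h_K)$ has the following property. For every sequence $(e_r)$ in $\mathbb R^N$, at most $N-1$ indices $l$ satisfy*

$$P_{T_l}e_r\ne0\ \text{ for all }r,\qquad h_l^\top P_{T_l}e_r/\|P_{T_l}e_r\|\to0. \tag{8}$$

**PROOF.** Fix a set $I$ of $N$ indices. Consider the map $e\mapsto(P_{T_l}e/\|P_{T_l}e\|)_{l\in I}$ on the part of the unit sphere of $\mathbb R^N$ where it is defined. Let $Z$ be the closure of its image. Neither semialgebraic maps nor closure increase the dimension of a semialgebraic set [4, Section 2.8]. So $Z$ is compact, semialgebraic and of dimension at most $N-1$.

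The pairs $((z_l),(h_l))\in Z\times\mathbb R^{mN}$ with $h_l^\top z_l=0$ for all $l\in I$ form a semialgebraic set of dimension at most

$$N-1+N(m-1)<mN .$$

Its projection on $\mathbb R^{mN}$ has measure zero. If (8) holds for all $l\in I$, then by compactness of $Z$ the tuple $(h_l)_{l\in I}$ lies in this projection. There are finitely many sets $I$, which proves the lemma. ∎

**PROOF of Theorem 4.** *Exactness.* Suppose that $m$ satisfies the hypothesis of Lemma 6. Choose the blocks by Lemma 6 and the vectors $h_l$ by Lemma 7. We claim that $W$ is $k$-exact for all large $M$.

If not, there are $M_r\to\infty$ and pairs $(e_r,v_r)$ violating (4), with $\|e_r\|_0\le k$ and $v_r\ne0$. Pass to a subsequence that is supported in one set $S$ of size $k$, is regular, and along which every well-defined ratio in (8) converges. Let $\Delta_l$ be the change in the $l$-th term of (6) when $v$ moves from $0$ to $v_r$.

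- For every $l$, we have $\Delta_l\ge-\|v_r\|_1$.
- If $T_l$ is clean, then $\Delta_l=\|v_r\|_1$.
- Suppose that $T_l$ is not misleading and (8) fails. Then either $Q_{T_l}e_r=0$, or $|h_l^\top P_{T_l}e_r|\ge c\|Q_{T_l}e_r\|$ for some $c>0$ and all large $r$. In both cases $M_r|h_l^\top P_{T_l}e_r|\ge\|Q_{T_l}e_r\|_\infty$ for large $r$. The $l$-th term is then minimal at $v=0$, so $\Delta_l\ge0$.

Lemmas 6 and 7 now give $\sum_l\Delta_l\ge(N-(N-1))\|v_r\|_1>0$ for large $r$, a contradiction. Hence

$$R_k(X)\le2nK\le100N^6/p. \tag{9}$$

By Lemma 5(a), the choice $m=\min(2\nu-1,N-k)$ is always admissible. Thus $R_k(X)$ is finite.

*Size.* Choose $C=C_\eta\ge8$ such that

$$\Big(\frac4{\eta C}\Big)^{\eta/2}\le\frac\eta{72},\qquad\Big(1+\frac\eta2\Big)\Big(1+\frac6{C-2}\Big)\le1+\eta .$$

Let $N\ge C\nu$, $j=\min(\lceil\eta\nu/2\rceil+1,\ \nu-1)$ and $m=\nu+j$. Put $\delta=k/N\le1/2$ and $\delta'=k/(N-m)\le2/3$. Then

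$$p\ge(1-\delta')^m\ge9^{-\nu}.$$

If $j=\nu-1$, Lemma 5(a) shows that $m$ is admissible. Otherwise $j\ge1+\eta\nu/2$, and

$$\Big(\frac{\nu^2}{j(N-\nu)}\Big)^j\le\frac{4\nu}{\eta N}\Big(\frac4{\eta C}\Big)^{\eta\nu/2}\le\frac{\nu}{2N}\,9^{-\nu}\le\frac{mp}{2N}.$$

Since $m\ge2$ in this case, Lemma 5(b) gives $q\le(1-1/N)p$. So (9) holds in both cases.

Finally, $\delta'-\delta\le2\delta/(C-2)$. The function $-\ln(1-x)$ is at least $x$ and has derivative at most $3$ on $[0,2/3]$. Therefore

$$-\ln(1-\delta')\le-\Big(1+\frac6{C-2}\Big)\ln(1-\delta).$$

Together with $m\le(1+\eta/2)\nu+2$, this gives $1/p\le16(1-\delta)^{-(1+\eta)\nu}$. Substituting in (9) proves (5). ∎

**Remark 8 (Identification of all PVs)** Suppose, as in [1], that no sample fits two submodels, and let $N_i$ be the number of samples of submodel $i$. Assume that $N_i\ge N_{i+1}+\dots+N_s+\nu$ for every $i\le s$. Deleting columns does not increase $\nu$ as long as at least $\nu$ columns remain. Theorem 4 then shows that all PVs can be extracted successively by $s$ programs of the form (3). The coherence conditions of [1, Theorem 14] are not needed.

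### 3.2 A lower bound on the number of rows

The lower bound uses one submodel to neutralize all the dense rows of $W$, and another to defeat the sparse rows. The first step is a random restriction, in the spirit of size lower bounds in proof complexity [3]. Its probability estimate is Odlyzko's argument [22].

**Lemma 9** *Assume that any $w$ columns of $X$ are linearly independent, where $1\le w\le n$. Let $0\le\ell\le k\le N/2$ be integers and put $\beta=(k-\ell)/N$.*

*(a) If $R=R^{(3)}_k(X)<\frac12(1-\beta)^{-w}$, there is a nonempty list $J$ of at most $R$ nonzero vectors $a\in\mathbb R^N$, each with $\|a\|_0<w$, such that*

$$\sum_{a\in J}|a^\top(X^\top v)_S|<\sum_{a\in J}|a^\top(X^\top v)_{S^c}|\qquad\text{whenever }v\ne0,\ |S|\le\ell. \tag{10}$$

*(b) Let $\tau>0$. Suppose that for every $a\ne0$ with $\|a\|_0<w$ there are $v$ and $S$ such that*

$$|S|\le\ell,\qquad|a^\top X^\top v|\ge\|a\|_\infty,\qquad\|(X^\top v)_{S^c}\|_1\le\tau. \tag{11}$$

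*Then $R^{(3)}_k(X)\ge\frac12\min\big(1/\tau,\ (1-\beta)^{-w}\big)$.*

**PROOF.** (a) Let $W$ attain $R^{(3)}_k(X)$. Form $S_0$ by including each time index independently with probability $\beta\le1/2$. An integer mean of a binomial law is also a median [12], so $|S_0|\le k-\ell$ with probability at least $1/2$.

For a row $a^\top$ of $W$, put $b(a)=\sum_{t\in S_0}a_tx(t)$. Suppose that $\|a\|_0\ge w$. Select $w$ indices in the support of $a$, and condition on the membership in $S_0$ of all other indices. By linear independence, at most one membership pattern of the selected indices gives $b(a)=0$. This event thus has probability at most $(1-\beta)^w$.

By the union bound, we can fix $S_0$ with $|S_0|\le k-\ell$ and with $b(a)\ne0$ for every row having at least $w$ nonzero entries. Let $J$ consist of the nonzero rows with $b(a)=0$. They have fewer than $w$ nonzero entries, so by linear independence they vanish on $S_0$.

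Choose $v_0$ orthogonal to none of the nonzero vectors $b(a)$, and put $e_0=(X^\top v_0)_{S_0}$. Then $a^\top e_0\ne0$ for every nonzero row outside $J$. Given $v\ne0$ and $|S|\le\ell$, apply (4) to the two admissible error vectors

$$e^\pm=\pm Le_0+(X^\top v)_{S\setminus S_0},$$

and add the two inequalities. For large $L$, each row outside $J$ contributes exactly $2L|a^\top e_0|$ to both sides. After cancellation, what remains is twice (10). Since the inequality is strict, $J$ is nonempty.

(b) We may assume that (a) applies. Take $a\in J$ with the largest $\|a\|_\infty$, and take $v,S$ from (11). The left side of (10) is at least $(1-\tau)\|a\|_\infty$. The right side is at most $R\tau\|a\|_\infty$. Hence $1/\tau<R+1\le2R$. ∎

**Theorem 10** *Let $\eta\in(0,1)$ and $N\ge2n$. There is a matrix $X\in\mathbb R^{n\times N}$ in general position such that, for every $k\le N/2$,*

$$R^{(3)}_k(X)\ge\tfrac12\,N^{-16/\eta}\,(1-k/N)^{-(1-\eta)n}. \tag{12}$$

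**PROOF.** Put $\alpha=4\ln N/(\eta n)$, $w=\lceil(1-\eta)n\rceil$ and $\delta=k/N$. If $\delta\le2\alpha$, then $(1-\delta)^{-n}\le\exp(4\alpha n)=N^{16/\eta}$, and (12) holds for every $X$. We may therefore assume $\alpha<1/4$ and consider only $\delta>2\alpha$. Put $\ell=\lfloor2\alpha N\rfloor\le k$.

Mark each position of an $n\times N$ array independently with probability $\alpha$. For $j\le w$ we have $n-j+1>\eta n$. The probability that, for some $j\le w$, the marks of some $j$ columns lie in $j-1$ rows is therefore at most

$$\sum_{j=1}^wN^jn^{j-1}(1-\alpha)^{j(n-j+1)}\le\sum_{j\ge1}\big(N^2\exp(-\alpha\eta n)\big)^j=\sum_{j\ge1}N^{-2j}\le\frac13 .$$

By Chernoff's bound, some row has more than $\ell$ marks with probability at most $n\exp(-\alpha N/3)\le nN^{-8/3}\le1/2$. Fix a marking for which neither event occurs.

By Hall's theorem, any $w$ columns can be matched to distinct rows through marked positions. Put generic numbers in the marked positions and zeros elsewhere. In the resulting matrix $X_0$, any $w$ columns are linearly independent. Hence there is $c>0$ with

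$$\|X_0a\|_\infty\ge2c\|a\|_\infty\qquad\text{whenever }\|a\|_0\le w .$$

Let $\tau=2^{-n}$. Choose $X$ in general position such that every row of $X-X_0$ has ℓ₁ norm at most $c\tau$. This matrix does not depend on $k$.

If $\|a\|_0<w$, some coordinate $i$ satisfies $|(Xa)_i|\ge c\|a\|_\infty$. Let $v$ be the $i$-th basis vector divided by $c$, and let $S$ be the set of marks in row $i$. Then (11) holds.

Since $1/\tau\ge(1-\beta)^{-w}$ and $1-\beta\le1-\delta+2\alpha\le(1-\delta)(1+4\alpha)$, Lemma 9(b) gives

$$2R^{(3)}_k(X)\ge(1-\beta)^{-w}\ge\exp(-4\alpha n)\,(1-\delta)^{-w}.$$

This implies (12). ∎

The matrix of Theorem 10 is the regressor matrix of a switched system with $n$ inputs and $x(t)=u(t-1)$, which belongs to the model class of [1].

### 3.3 The optimal size

For $k\le(N-n)/2$, let $R(n,N,k)$ be the supremum of $R_k(X)$ over all $X\in\mathbb R^{n\times N}$ in general position.

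**Corollary 11** *Consider any sequence of triples $(n,N,k)$ with $N/n\to\infty$ and $1\le k\le(N-n)/2$.*

*(a) If $kn/(N\ln N)\to\infty$, then $R(n,N,k)=(1-k/N)^{-(1+o(1))n}$.*

*(b) If $k=\lfloor(N-n)/2\rfloor$ and $\ln N=o(n)$, then $R(n,N,k)=2^{(1+o(1))n}$.*

*(c) $R(n,N,k)=N^{O(1)}$ if and only if $k=O(N\ln N/n)$.*

*The same statements hold with $R^{(3)}_k$ in place of $R_k$.*

**PROOF.** Put $H=-n\ln(1-k/N)$, so that $kn/N\le H\le2kn/N$. For each fixed $\eta$, Theorems 4 and 10 eventually give

$$(1-\eta)H-\frac{16}\eta\ln N-\ln2\ \le\ \ln R(n,N,k)\ \le\ (1+\eta)H+6\ln N+\ln1600 .$$

The same inequalities hold for three submodels. Dividing by $H$, passing to the limit and then letting $\eta\to0$ proves (a). Part (b) is a special case of (a). Taking $\eta=1/2$ proves (c). ∎

## 4 Applications

The matrix of Theorem 10 has no shift structure. We now apply Lemma 9 to single-input switched finite impulse response (FIR) systems, for which

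$$x(t)=[u(t-1)\ \cdots\ u(t-n)]^\top. \tag{13}$$

The exponents obtained in this section are not claimed to be optimal.

### 4.1 Multisine input

**Theorem 12** *Let $n=2D+1\ge3$, $N>n$ and $u(t)=\sum_{j=0}^D\cos(2\pi jt/N)$. The regressors (13) are in general position. For $\delta=k/N\le1/2$,*

$$R^{(3)}_k(X)\ge\frac1{4N}\exp\Big(\frac{\delta^2n}{64\ln(33N/n)}\Big).$$

**PROOF.** The input contains $n$ distinct complex frequencies, and a nonzero filter with $n$ coefficients cannot annihilate all of them. Hence $v\mapsto x(\cdot)^\top v$ is a bijection onto the real trigonometric polynomials of period $N$ and degree at most $D$. A nonzero polynomial of this kind has at most $n-1$ zeros per period, so $X$ is in general position.

The bound is trivial for $k<4$. Otherwise put

$$\Lambda=\ln(33N/n),\qquad w=\lceil\delta n/(32\Lambda)\rceil,\qquad\ell=\lfloor k/2\rfloor .$$

Let $a$ have $b$ nonzero entries, with $1\le b<w$, and let $|a_{t^*}|=\|a\|_\infty$. To verify (11), we construct a trigonometric polynomial that equals $1$ at $t^*$, vanishes on the rest of the support of $a$, and is small far from $t^*$.

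Put $L=\lfloor D/(2b)\rfloor\ge1$, so that $n/12\le Lb\le D/2$. Order the other support points by cyclic distance from $t^*$. The $i$-th point $t_i$ is at a distance $r_i\in[i/2,N/2]$. With $d_i=\min(L,\lfloor N/(2r_i)\rfloor)$, define

$$f_i(t)=\frac{\sin^2(\pi d_i(t-t_i)/N)}{\sin^2(\pi d_ir_i/N)} .$$

This polynomial has degree at most $L$, vanishes at $t_i$ and equals $1$ at $t^*$. Moreover,

$$\sin(\pi d_ir_i/N)\ge\min(2Lr_i/N,\ 1/2)\ge Li/N .$$

Since $b<\delta n/(32\Lambda)$, it follows that

$$\prod_{i<b}|f_i(t)|\le\frac{(N/L)^{2b}}{(b!)^2}\le(33N/n)^{2b}\le\exp(\delta n/16).$$

Next let $d=\lceil D/2\rceil\ge n/6$ and $\alpha=\pi\delta/8$. With $\mathcal C_{2d}$ the Chebyshev polynomial of degree $2d$, consider the Dolph–Chebyshev window

$$f_0(t)=\frac{\mathcal C_{2d}\big(\cos(\pi(t-t^*)/N)/\cos\alpha\big)}{\mathcal C_{2d}(1/\cos\alpha)} .$$

It is a trigonometric polynomial of degree $d$, and $f_0(t^*)=1$. Let $S$ consist of the indices at cyclic distance less than $k/8$ from $t^*$. Then $|S|\le k/4+1\le k/2$, so $|S|\le\ell$. Outside $S$ the numerator has modulus at most $1$. Since $\operatorname{arccosh}(1/\cos\alpha)\ge\alpha$, we obtain

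$$|f_0(t)|\le2\exp(-2d\alpha)\le2\exp(-\delta n/8),\qquad t\notin S .$$

The product $f_0f_1\cdots f_{b-1}$ has degree at most $D$, so it equals $x(\cdot)^\top v$ for some $v$. It satisfies (11) with $\tau=2N\exp(-\delta n/16)$. Since $\beta\ge\delta/2$, we have $(1-\beta)^{-w}\ge\exp(\delta^2n/(64\Lambda))$. Lemma 9(b) completes the proof. ∎

For this input, solving the ℓ₀ problem under (2) amounts to decoding a real BCH code. Prony's method does this in polynomially many exact arithmetic operations. The lower bound is therefore a limitation of the relaxation (3), on data for which identification itself is tractable.

### 4.2 White noise input

Let $\gamma$ be a standard normal variable. Put $c_*=\sqrt{2\ln2}$ and $\rho_*=\Pr(|\gamma|>c_*)=0.239\ldots$, the threshold of [7]. The event $|\gamma|>c_*$ carries exactly half of $\mathbb E|\gamma|$.

**Theorem 13** *In (13), let the $u(t)$ be independent standard normal variables. Fix $A>2$ and $\delta\in(0,1/2)$, and put $k=\lceil\delta N\rceil$. Let $n\to\infty$ with $N/n^2\to\infty$ and $N\le n^A$. With probability tending to one:*

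*(a) if $\delta<\rho_*$, the identity matrix is $k$-exact;*

*(b) if $\delta>\rho_*$, then $\exp(c_0n/\ln^4n)\le R^{(3)}_k(X)\le R_k(X)<+\infty$, where $c_0>0$ depends only on $\delta$ and $A$.*

Part (a) adapts [7] to the regressors (13) and is included for comparison. For part (b) we need a deterministic lemma.

**Lemma 14** *For each $\delta\in(\rho_*,1/2)$ there are $\varepsilon,\kappa\in(0,1)$ with the following property. Let $X$ have unit columns, $N\ge1/\varepsilon$ and $2\le w\le n$. Suppose that the Gram matrix $G$ of any $w$ columns satisfies $\|G-I\|\le\varepsilon$. Then $R^{(3)}_k(X)\ge\frac12\exp(\kappa w)$ for $\delta N\le k\le N/2$.*

**PROOF.** Choose $c<c_*$ with $\rho=\Pr(|\gamma|>c)<\delta$. Put $\kappa=(\delta-\rho)/2$ and $\ell=\lfloor(\rho+\kappa)N\rfloor$, so that $\beta\ge\kappa$. If the bound fails, Lemma 9(a) provides a list $J$ satisfying (10).

Define $\xi(x)=x\mathbf 1_{|x|>c}$ and $\zeta(x)=x-\xi(x)$, acting entrywise on vectors. Let $v$ be standard normal in $\mathbb R^n$, put $g=X^\top v$, and set

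$$\Delta=\sum_{a\in J}\big(|a^\top\xi(g)|-|a^\top\zeta(g)|\big).$$

We derive incompatible bounds on $\mathbb E\Delta$.

*Independent entries.* Put $b=\mathbb E|\xi(\gamma)|/\rho$. We have $b>c$, and $\mathbb E|\zeta(\gamma)|<b\rho$ because $c<c_*$. Choose $\sigma>1$ with $\sigma c\le b$ and $\sigma\mathbb E|\zeta(\gamma)|\le b\rho$. For an even convex function $f$, the chord bound on $[0,b]$ and Jensen's inequality give

$$\mathbb Ef(\sigma\zeta(\gamma))\le(1-\rho)f(0)+\rho f(b)\le\mathbb Ef(\xi(\gamma)).$$

By symmetry of the two variables, the outer inequality holds for every convex $f$.

Let $g'$ have independent standard normal entries. Replacing one entry at a time gives $\mathbb E|a^\top\xi(g')|\ge\sigma\mathbb E|a^\top\zeta(g')|$. Also $\mathbb E|a^\top\xi(g')|+\mathbb E|a^\top\zeta(g')|\ge\sqrt{2/\pi}\,\|a\|$. Therefore

$$\mathbb E|a^\top\xi(g')|-\mathbb E|a^\top\zeta(g')|\ge c_1\|a\|,\qquad c_1=\frac{\sigma-1}{\sigma+1}\sqrt{2/\pi}. \tag{14}$$

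*Correlated entries.* On the support of $a\in J$, write $g=Bg'$, where $B$ is the positive square root of the corresponding Gram matrix $G$. Expand $f\in\{\xi,\zeta\}$ as $\sum_{i\ge1}\hat f_iH_i$ in orthonormal Hermite polynomials. For jointly Gaussian standard variables $U,V$ with correlation $r$, one has $\mathbb EH_i(U)H_j(V)=r^i\mathbf 1_{i=j}$. Writing $\circ$ for entrywise powers, we get

$$\mathbb E\big(a^\top(f(g)-f(g'))\big)^2=\sum_i\hat f_i^2\,a^\top(G^{\circ i}-2B^{\circ i}+I)a\le\|a\|^2\sum_i\hat f_i^2\big(2+\varepsilon-2(1-\varepsilon)^i\big).$$

The inequality uses the Schur product theorem, which gives $G^{\circ i}\preceq(1+\varepsilon)I$ and $B^{\circ i}\succeq(1-\varepsilon)^iI$. By dominated convergence, the last sum tends to $0$ with $\varepsilon$. So for $\varepsilon$ small in terms of $\delta$, (14) yields

$$\mathbb E\Delta\ge\frac{c_1}2\sum_{a\in J}\|a\| . \tag{15}$$

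*The upper bound.* Let $S=\{t:|g_t|>c\}$, so that $\xi(g)=g_S$ and $\zeta(g)=g_{S^c}$. By the same Hermite identity, the indicators of $t\in S$ and $t'\in S$ have covariance at most $\varepsilon$ for $t\ne t'$. Thus $|S|/N$ has mean $\rho$ and variance at most $2\varepsilon$. Chebyshev's inequality gives $\Pr(|S|>\ell)\le2\varepsilon/\kappa^2$.

By (10), $\Delta\le0$ when $|S|\le\ell$. In all cases $\Delta\le\sum_{a\in J}|a^\top g|$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\Delta\le\frac{\sqrt{2\varepsilon(1+\varepsilon)}}\kappa\sum_{a\in J}\|a\| .$$

For small $\varepsilon$ this contradicts (15). ∎

**PROOF of Theorem 13.** (a) The function $\psi(x)=2\max(|x|-c_*,0)-|x|$ is 1-Lipschitz, with $\psi(0)=0$ and $\mathbb E\psi(\gamma)=-2c_*\rho_*$. For $z=X^\top v$ and $|S|\le k$,

$$\|z_S\|_1-\|z_{S^c}\|_1\le\sum_t\psi(z_t)+2c_*k .$$

Within each residue class of $t$ modulo $n$, the regressors are independent standard normal vectors. For a class of size $N'$, the symmetrization and contraction inequalities [19, Lemma 6.3 and Theorem 4.12] give

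$$\mathbb E\sup_{\|v\|=1}\Big|\sum_{t\text{ in the class}}\big(\psi(z_t)+2c_*\rho_*\big)\Big|\le4\sqrt{nN'} .$$

These bounds sum to at most $4n\sqrt N=o(N)$. With probability tending to one, we thus have $\|z_S\|_1<\|z_{S^c}\|_1$ for all $v\ne0$ and $|S|\le k$. The triangle inequality gives (4) with $W=I$.

(b) Each $n\times n$ minor of $X$ is a polynomial in the input samples. It is nonzero at $u(t)=t^{n-1}$, because $x(t)^\top v$ is then a nonzero polynomial in $t$ of degree less than $n$ for every $v\ne0$. So $X$ is almost surely in general position, and Theorem 4 gives $R_k(X)<+\infty$ for large $n$.

The matrix $X/\sqrt n$ consists of $N$ columns of a normalized $n\times(N+n)$ partial circulant matrix with a Gaussian generator. We use the restricted isometry theorem of Krahmer, Mendelson and Rauhut [16, Theorem 1.1 and its subgaussian version in Section 4]. For each $\varepsilon\in(0,1)$ it provides a constant $C$ with the following property. If $n\ge Cw\ln^4N$, then with probability tending to one, the Gram matrix of every set of $w$ columns is within $\varepsilon/3$ of $I$ in operator norm.

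After the columns are normalized, these Gram matrices are within $\varepsilon$ of $I$. Normalization does not change $R^{(3)}_k(X)$, since it can be absorbed in $W$. Lemma 14 with $w=\lfloor n/(C\ln^4N)\rfloor$ gives the lower bound. ∎

## 5 Conclusion

For noise-free data, the gap in [1] between ℓ₀ uniqueness and ℓ₁ exactness can be closed entirely by a rectangular weighting matrix that depends only on the regressors. For regressors in general position, with $N/n\to\infty$ and $\ln N=o(n)$, closing it takes $2^{(1+o(1))n}$ rows in the worst case, even with three submodels. In that regime, relaxations of polynomial size can guarantee a foreign fraction of order $(\ln N)/n$ and no more. We have not determined the optimal exponent for bounded $N/n$ or for single-input regressors, nor the noise sensitivity of the relaxation (6).
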